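# Non-Center-Based Clustering Under Stability Below Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we improve the exact algorithms for sum-of-diameters and sum-of-radii clustering under Bilu-Linial stability. For sum-of-diameters, stability 2 is known to suffice and is tight in general metrics. We give randomized polynomial-time algorithms for every stability above $(1+\sqrt3)/2\approx1.366$ in Euclidean space of any dimension, and for every stability above 1 in doubling metrics. For sum-of-radii in general metrics, we solve $(1+\epsilon)$-stable instances in randomized time $n^{O(\log(2/\epsilon))}$, down from $n^{O(\epsilon^{-5})}$, and we need stability only under metric perturbations. A reduction from Clique gives a matching conditional lower bound.**

## I. Introduction

In this paper, we study **minimizing sum-of-diameters (MSD)** and **minimizing sum-of-radii (MSR)** under **Bilu-Linial stability** [1]. This is the promise that the optimal clustering survives when distances are stretched by factors of at most $\gamma=1+\epsilon$. The number of clusters is part of the input.

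Gao and Reyzin [2] solved both problems for $\gamma\ge2$. They proved MSD hard for $\gamma<2$ in general metrics and asked for a lower bound for MSR. Ravichandran and Reyzin [3] then solved MSR for every $\epsilon\in(0,1)$ in deterministic time $n^{O(\epsilon^{-5})}$. Their proof uses perturbations that violate the triangle inequality, and it leaves the case of metric perturbations open.

We improve these results as follows.

- For MSD in Euclidean space of arbitrary dimension, any fixed $\gamma>(1+\sqrt3)/2$ suffices (Theorem III.6), while $\gamma<\sqrt{6/5}$ is hard (Theorem IV.1). In doubling metrics, any fixed $\gamma>1$ suffices (Theorem III.5). By the hardness result of [2], some restriction on the metric is necessary.
- For MSR in general metrics, we reduce the exponent from $O(\epsilon^{-5})$ to $O(\log(2/\epsilon))$, assuming stability only under metric perturbations (Theorem III.4).
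- This exponent is optimal up to a constant factor if finding a $q$-clique among $N$ vertices requires randomized time $N^{\Omega(q)}$ (Theorem IV.2).

Unlike the algorithms of [2], [3], ours are randomized. The absolute constants in our exponents are large.

Stability has mostly been studied for center-based objectives [4]–[6], including $(1+\epsilon)$-stable $k$-means in doubling metrics [7]. Without stability, MSD and MSR are NP-hard [8], [9]. For polynomial aspect ratio, MSR has quasi-polynomial exact algorithms [9], [10]. It also has a recent polynomial-time approximation scheme [11], and a deterministic scheme with time $n^{O(\log(1/\epsilon))}$ has been announced [12]. An approximation guarantee alone does not give exact recovery, because a wrong cluster can carry an arbitrarily small share of the cost.

Our algorithms follow the plan of Gibson et al. [9] and Banerjee et al. [10], which is to partition the metric at random and guess the optimal clusters that are cut. We use Bartal's exponential radii [13] and telescope ratios of ball sizes as in [14], [15]. The main technical step is Theorem III.2, which keeps the number of small clusters to be guessed constant across all scales at once.

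## II. Preliminaries

An instance consists of an $n$-point metric space $(P,d)$ and an integer $k<n$; the case $k=n$ is trivial. A clustering is a partition of $P$ into $k$ nonempty sets. The diameter and radius of a set are
$$\rho(C):=\max_{x,y\in C}d(x,y),\qquad r(C):=\min_{c\in C}\max_{x\in C}d(c,x).$$
The cost of a partition is $\sum_C\sigma(C)$, where $\sigma=\rho$ for MSD and $\sigma=r$ for MSR. In both cases $\sigma\le\rho\le2\sigma$. We write $B(c,s)$ for a closed ball, $\mathrm{dist}(A,A')$ for the least distance between two sets, and $\mathrm{OPT}$ for the optimal clustering.

**Definition II.1** (Stability). *A $\gamma$-perturbation is a symmetric function $d'$ with $d\le d'\le\gamma d$. An instance is $\gamma$-stable if $\mathrm{OPT}$ is the unique optimum under every $\gamma$-perturbation. It is metric $\gamma$-stable [5] if this holds for every $\gamma$-perturbation that is a metric.*

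Metric stability is the weaker promise. Both promises weaken as $\gamma$ decreases, so we assume $\epsilon:=\gamma-1\in(0,1]$.

**Definition II.2** (Light Partitions). *A partition $\mathcal O$ of $P$ is light if every nonempty $\mathcal Q\subseteq\mathcal O$ satisfies $\sum_{C\in\mathcal Q}\rho(C)\le2\rho(\bigcup\mathcal Q)$.*

A cluster *crosses* $Y$ if it meets both $Y$ and $P\setminus Y$. A *hierarchy* is a binary tree of sets with root $P$ and singleton leaves, in which each internal node is the disjoint union of its children.

Running times count arithmetic operations on distances and coordinates, and they omit a factor polylogarithmic in the aspect ratio. An algorithm *solves* an instance if it returns $\mathrm{OPT}$ with constant probability. Keeping the best of $n$ runs makes failure exponentially unlikely.

**Lemma II.3.** *If $\mathrm{OPT}$ is the unique optimum under $d'$, then every other partition into at most $k$ sets costs strictly more under $d'$.*

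*Proof.* Making a point a singleton does not raise the cost, provided for MSR that it is not the center of its cluster. So a partition with fewer than $k$ sets can be refined to $k-1$ sets at no extra cost. Since $n>k$, it then has a set of size at least three or two sets of size two. One more step can therefore produce two different clusterings, and one of them is not $\mathrm{OPT}$. □

## III. Algorithms for MSD and MSR Under Stability

In this section we first show that stable clusters are separated from the remaining points. We then reduce both problems to listing candidate clusters, and finally we construct the lists.

### A. Properties of Stable Instances

Properties 1 and 2 below appear in [2] for arbitrary perturbations. We obtain them from metric perturbations by capping distances, in the spirit of [6]. Property 3 is the packing bound used in [9].

**Lemma III.1** (Properties from metric stability). *In a metric $\gamma$-stable instance, let $C\in\mathrm{OPT}$ and $z\notin C$.*

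1) *For MSD, some $a\in C$ has $d(a,z)>\gamma\rho(C)$. Hence $\mathrm{dist}(C,P\setminus C)>\epsilon\rho(C)$.*
2) *For MSR, a center $c$ of $C$ has $d(c,z)>\gamma r(C)$. Hence $C=B(c,r(C))$ and $\mathrm{dist}(C,P\setminus C)>\epsilon\rho(C)/2$.*
3) *$\mathrm{OPT}$ is light.*

*Proof.* Properties 1 and 2 are trivial for singletons, so let $s=\sigma(C)>0$. Put $\varphi(t)=\min\{\gamma t,\max\{t,\gamma s\}\}$. This function is nondecreasing and $\varphi(t)/t$ is nonincreasing, so it is subadditive. Thus $d'=\varphi\circ d$ is a metric $\gamma$-perturbation. Under $d'$, the cluster $C$ costs $\gamma s$, and distances of at most $\gamma s$ remain at most $\gamma s$.

1) If no such $a$ exists, moving $z$ into $C$ does not raise the $d'$-cost, contradicting Lemma II.3.

2) Suppose $d(c,z)\le\gamma s$, and let $Q$ be the cluster of $z$. If $z$ is not the center of $Q$, move it into $C$. Otherwise merge $Q$ with $C$, giving a set of $d'$-radius at most $\gamma s+\varphi(r(Q))$. Either change contradicts Lemma II.3.

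In both properties, the bound on $\mathrm{dist}$ follows from the triangle inequality.

3) Merging a family $\mathcal Q$ cannot lower the cost, so $\sum_{C\in\mathcal Q}\sigma(C)\le\sigma(\bigcup\mathcal Q)$. Now use $\sigma\le\rho\le2\sigma$. □

### B. An Algorithm Given Candidate Clusters

We prove the next theorem in the Appendix. It does not assume stability.

**Theorem III.2** (Regions). *Let $m=2^{21}$. A randomized algorithm, given only $(P,d)$, outputs in time $n^{O(1)}$ a family $\mathcal R$ of subsets of $P$ with the following property. For each light partition $\mathcal O$, with probability at least $1/2$, the family contains a hierarchy in which every set $Y$ is crossed by at most $m$ clusters of $\mathcal O$ of diameter at most $\rho(Y)$.*

Algorithm 1 takes a list $\mathcal F$ of candidate clusters, which always includes the singletons.

**Algorithm 1: Clustering from candidates**

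1. Compute $\mathcal R$, and set $W=m+10\lceil\log_2(2/\epsilon)\rceil$.
2. Let $\mathcal G$ consist of $\mathcal F$ and all nonempty sets obtained by removing at most $2W$ members of $\mathcal F$ from a member of $\mathcal R$.
3. For $Z\in\mathcal G$ in order of size, set $T(Z,1)=\sigma(Z)$. For $2\le j\le k$, let $T(Z,j)$ be the minimum of $T(Z_1,i)+T(Z_2,j-i)$ over $1\le i<j$ and partitions of $Z$ into $Z_1,Z_2\in\mathcal G$. An empty minimum is $\infty$.
4. If $T(P,k)$ is finite, return the clustering that attains it.

**Theorem III.3** (Reduction to listing). *If an MSD or MSR instance is metric $(1+\epsilon)$-stable and $\mathrm{OPT}\subseteq\mathcal F$, then Algorithm 1 solves it in time $|\mathcal F|^{O(\log(2/\epsilon))}$.*

*Proof.* The time bound follows from $|\mathcal F|\ge n$ and $|\mathcal G|\le|\mathcal F|+|\mathcal R|(|\mathcal F|+1)^{2W}$. Suppose $\mathcal R$ contains the hierarchy of Theorem III.2 for $\mathrm{OPT}$.

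We first show that each of its sets $Y$ is crossed by at most $W$ optimal clusters. This is clear if $Y$ lies within one cluster. Otherwise, Lemma III.1 gives $\rho(C)<2\rho(Y)/\epsilon$ for every cluster $C$ meeting $Y$. For $s\ge\rho(Y)$, the clusters that meet $Y$ and have diameter in $(s,2s]$ have a union of diameter at most $5s$. By lightness, there are fewer than 10 of them. Summing over $\lceil\log_2(2/\epsilon)\rceil$ such ranges and adding the $m$ small clusters gives the bound.

Call a union $Z$ of $j$ optimal clusters *solved* if it is empty, or if $Z\in\mathcal G$ and $T(Z,j)$ is at most their total cost. Each optimal cluster is solved. A disjoint union of two solved sets is solved whenever it lies in $\mathcal G\cup\{\emptyset\}$. Let $X^\circ$ be the union of the optimal clusters contained in $X$. We show by induction that $X^\circ$ is solved for each $X$ in the hierarchy.

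Base case: for a leaf, $X^\circ$ is empty or a singleton cluster.

Induction step: let $X$ have children $Y,Y'$. Then $X^\circ$ is the disjoint union of $Y^\circ$, $Y'^\circ$ and at most $W$ clusters that cross $Y$. Start from $Y^\circ\cup Y'^\circ$ and add these clusters one at a time. Every set along the way is $X$ with at most $2W$ optimal clusters removed, so every one is solved.

Thus $T(P,k)\le\mathrm{cost}(\mathrm{OPT})$. Every finite entry is the cost of an actual partition, so the output is $\mathrm{OPT}$. □

### C. Algorithms Below Stability 2

**Theorem III.4** (MSR in general metrics). *Metric $(1+\epsilon)$-stable MSR instances can be solved in time $n^{O(\log(2/\epsilon))}$.*

*Proof.* By Lemma III.1, we may take $\mathcal F$ to be the at most $n^2$ balls. □

A metric has doubling dimension at most $\kappa$ if every ball can be covered by $2^\kappa$ balls of half its radius.

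**Theorem III.5** (MSD in doubling metrics). *Metric $(1+\epsilon)$-stable MSD instances of doubling dimension $\kappa$ can be solved in time $\big(2^{(4/\epsilon)^\kappa}n\big)^{O(\log(2/\epsilon))}$.*

*Proof.* For each pair $a,b$ at distance $s>0$, join the points of $B(a,s)$ that are within $\epsilon s$ of each other. This ball is covered by at most $(4/\epsilon)^\kappa$ balls of radius $\epsilon s/2$, so the graph has at most that many components. Put every nonempty union of components in $\mathcal F$. If $a,b$ is a diametral pair of an optimal cluster, then that cluster is such a union by Lemma III.1. □

In high dimension there can be too many components to try all unions, so we use stability to choose among them.

**Theorem III.6** (Euclidean MSD). *Let $\gamma_0=(1+\sqrt3)/2$ and $\gamma=\gamma_0+2\delta\le2$ with $\delta>0$. In Euclidean space of any dimension, $\gamma$-stable MSD instances can be solved in time $n^{O(\delta^{-2})}$ times a polynomial in the dimension.*

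Step 1 of the proof adapts the merge-and-split exchange of [3], and Step 2 uses witness points as in [16]. A bipartite graph of far pairs, as in Step 3, also underlies the unit-disk clique algorithm of [17].

*Proof.* Fix a nonsingleton $C\in\mathrm{OPT}$. We show how to compute $C$ in polynomial time from $O(\delta^{-2})$ suitably chosen input points. Trying all choices, and discarding those for which the computation is undefined, gives the list for Theorem III.3.

Choose a diametral pair $x_1,x_2$ of $C$, and scale so that $\rho(C)=1$. Let $d'$ agree with $d$ except that $d'(x_1,x_2)=\gamma$. This raises the cost of $\mathrm{OPT}$ by $\epsilon$. Note that $\delta<1/3<\epsilon$.

*Step 1: Atoms.* Any two optimal clusters are more than $\epsilon$ apart. If one of them is $C$, this is Lemma III.1. If two other clusters were within $\epsilon$, we could merge them and make $x_1$ a singleton without raising the $d'$-cost.

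Join points at distance at most $\epsilon$, and call the components *atoms*. Every optimal cluster is a union of atoms, and one of diameter at most $\epsilon$ is a single atom.

*Step 2: Localizing $C$.* An optimal cluster $Q\ne C$ that meets $B(x_1,1)$ has $\rho(Q)<1/\epsilon<3$ by Lemma III.1. All such clusters lie in $B(x_1,4)$, so their diameters sum to at most 16. Fewer than 48 of them have diameter above $\epsilon$. For each of these, Lemma II.3 gives $\rho(C\cup Q)>1+\rho(Q)$. Hence some $a_Q\in C$ is farther than $1+\rho(Q)$ from a point of $Q$, and $B(a_Q,1)$ contains $C$ but misses $Q$. Choose these points $a_Q$.

Next we use the classical arguments of Jung and Maurey. The center of the smallest Euclidean ball enclosing $C$ is the mean of a distribution on the points of $C$ that lie on its boundary. If the radius is $R_0$, two independent samples have expected squared distance $2R_0^2\le1$. The average of $h$ samples has expected squared distance $R_0^2/h$ from the center. So some average $o$ of $h=\lceil2/\delta^2\rceil$ points of $C$ is within $(1+h^{-1/2})/\sqrt2$ of every point of $C$. Choose these points too, and put
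$$\gamma'=\gamma_0+\delta,\qquad R=\frac{\gamma'}{2\cos15^\circ}=\frac{1+\delta/\gamma_0}{\sqrt2}.$$
Since $\gamma_0^2<2$, we have $C\subseteq B(o,R)$.

Keep only the atoms contained in $B(o,R)$, in $B(x_1,1)$ and in every $B(a_Q,1)$. These are the *inside* atoms, which make up $C$, and some *outside* atoms. Each outside atom is an optimal cluster, and their diameters sum to at most 16. Every kept atom has diameter at most 1.

*Step 3: A bipartite graph.* Let $H$ join two kept atoms if they contain points more than $\gamma'$ apart. No two inside atoms are adjacent, and each outside atom has an inside neighbor by Lemma III.1. We claim that no two outside atoms are adjacent.

Suppose $z,z'$ lie in outside atoms and $\|z-z'\|>\gamma'$. Take $a,a'\in C$ with $\|z-a\|>\gamma$ and $\|z'-a'\|>\gamma$. Place the origin at $o$, and write
$$\|z-z'\|=2R\sin\alpha,\qquad\|a-a'\|=2R\sin\beta,\qquad\alpha,\beta\in[0^\circ,90^\circ].$$
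Then $\alpha>75^\circ$ and $\beta\le45^\circ$. The parallelogram law gives $\|z+z'\|\le2R\cos\alpha$ and $\|a+a'\|\le2R\cos\beta$. It also gives
$$\begin{aligned}4\gamma^2&<2\|z-a\|^2+2\|z'-a'\|^2\\&=\|(z-z')-(a-a')\|^2+\|(z+z')-(a+a')\|^2\\&\le4R^2\big[(\sin\alpha+\sin\beta)^2+(\cos\alpha+\cos\beta)^2\big]\\&=16R^2\cos^2\tfrac{\alpha-\beta}2\;<\;4\gamma'^2,\end{aligned}$$
a contradiction. So the two sides of each component of $H$ are its set $A\ne\emptyset$ of inside atoms and its set $Z$ of outside atoms. It remains to tell which side is which.

*Step 4: Choosing sides.* For a side $S$, let $|S|$ be its number of atoms and $w(S)$ the sum of their diameters. Its *key* is $(|S|,w(S))$ if $w(S)\le\delta$, and $(\infty,\infty)$ otherwise. We claim that if $w(Z)\le\delta$, then the key of $Z$ is lexicographically smaller than that of $A$.

Suppose not. Then $w(A)\le\delta$ and $|A|\le|Z|$. Form $C^*$ from $C$ by replacing the atoms of $A$ with those of $Z$. It contains no edge of $H$, so $\rho(C^*)\le\gamma'$. In $\mathrm{OPT}$, the cluster $C$ and the atoms of $Z$ are $|Z|+1$ clusters of total $d'$-cost $\gamma+w(Z)$. Replace them by $C^*$ and the atoms of $A$. No atom of $A$ contains both $x_1$ and $x_2$, so these atoms are proper subsets of $C$ and their diameters are unchanged under $d'$.

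- If $|A|=|Z|$, then $w(A)\le w(Z)$, and the new clusters have $d'$-cost at most $\gamma+w(Z)$.
- If $|A|<|Z|$, we have a spare cluster, which we use to make $x_1$ a singleton if it lies in $C^*$. The $d'$-cost is then at most $\gamma'+\delta=\gamma$.

Both cases contradict Lemma II.3, which proves the claim.

Fewer than $16/\delta$ components have $w(Z)>\delta$. In each of them, choose one point of an outside atom. In every other component, the keys identify the outside atoms. This determines $C$. □

## IV. Lower Bounds for MSD and MSR

### A. Hardness of Stable Euclidean MSD

The reduction in [2], [8] uses a metric with two distances. For graphs of bounded degree, a Euclidean version is available.

**Theorem IV.1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves $\gamma$-stable Euclidean MSD for any $\gamma<\sqrt{6/5}$.*

*Proof.* Unless $\mathrm{NP}=\mathrm{RP}$, no such algorithm finds the satisfying assignment of a 3-CNF formula that has exactly one [18]. Take such a formula with $M\ge2$ clauses and $v$ variables.

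For each variable $x$, make a cycle of length $2M$ labeled alternately $x$ and $\bar x$, and reserve one vertex of each label for each clause. For each clause, make a clique with one vertex per literal $\ell_j$. Join that vertex to the clause's reserved vertices labeled $\bar\ell_j$ and $\ell_i$ for $i<j$. The maximum degree is at most 5. An independent set of size $J=(v+1)M$ selects an assignment and the first true literal of every clause, so there is exactly one such set.

Give each edge a coordinate, equal to $1$ at one end, $-1$ at the other and $0$ elsewhere. Add private coordinates so that every vertex has squared norm 5. Adjacent vertices are then $\sqrt{12}$ apart, and other pairs are $\sqrt{10}$ apart. Set $k=n+1-J$. The independent set together with singletons costs $\sqrt{10}$, and every other clustering costs at least $\sqrt{12}$. Hence the instance is $\gamma$-stable, and its optimum reveals the assignment. □

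### B. A Matching Lower Bound for MSR

We use geometrically increasing radii, as in the reductions of [9], [19]. To obtain stability, we also force the optimal balls to be disjoint and isolate one solution by sampling in the manner of [18].

**Theorem IV.2.** *Let $q\ge2$, and suppose $(1+2^{-q})$-stable MSR instances with at most $n$ points can be solved in time $\tau(n)$. Then $q$-Clique on $N$ vertices has a randomized algorithm with time $O(\log N)^q\,(\tau(n)+n^3)$, where $n=O(q^3N^2)$.*

In particular, an exponent $o(\log(1/\epsilon))$ for stable MSR would give an exponent $o(q)$ for $q$-Clique. A running time $f(\epsilon)n^{O(1)}$ would give a randomized fixed-parameter algorithm for Clique.

*Proof. Step 1: Isolation.* Let $\Lambda=\lceil\log_2N\rceil+1$. For each $i\le q$, choose $s_i$ uniformly from $\{1,\dots,\Lambda\}$, and put each vertex in $A_i$ independently with probability $2^{-s_i}$. Fix a nonempty vertex set $V'$. For one value of $s_i$, the number $x=2^{-s_i}|V'|$ lies in $(1/4,1/2]$, and then $|A_i\cap V'|=1$ with probability at least $x(1-x)>1/8$.

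Apply this for $i=1,\dots,q$, with $V'$ the set of vertices that extend the previously isolated ones to a prefix of an ordered $q$-clique. If a $q$-clique exists, then with probability at least $(8\Lambda)^{-q}$ exactly one tuple in $A_1\times\dots\times A_q$ is a clique. Discard the trial if some $A_i$ is empty.

*Step 2: The instance.* Create an element $(i,j,u,v)$ whenever $i<j$ and the vertices $u,v$ are equal or nonadjacent. Put it in the sets $S(i,u)$ and $S(j,v)$. Pad all $qN$ sets with private elements to size $qN$. Let $U$ be the set of elements, and put $k=q+|U|-q^2N$. Each element lies in at most two sets, so $k\ge q$ for $N\ge2$.

The points are $U$ and $q$ disjoint groups. Group $i$ consists of a copy of $A_i$ and $k+1$ *anchors*. Join each $a\in A_i$ to the rest of its group and to $S(i,a)$ by edges of length $w_i=2^{i-1}$. Take shortest-path distances, capped at $2^q$.

*Step 3: Cheap clusterings.* Consider a clustering of cost below $2^q$. We show by downward induction that it has distinct clusters $C_q,\dots,C_1$, where $C_i$ has a center $a_i\in A_i$ and radius at least $w_i$.

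Assume this for all $j>i$. Since $\sum_{j>i}w_j=2^q-2w_i$, each such $C_j$ has radius below $w_j+2w_i$, and every other cluster has radius below $2w_i$. The anchors of group $i$ are at least $w_j+2w_i$ from $A_j$, so none lies in $C_j$. Two of them share a cluster $C_i$, whose center is closer than $2w_i$ to both. Only points of $A_i$ have this property, and they are at distance $w_i$ from the anchors. This completes the induction.

Radii are integers and $\sum_iw_i=2^q-1$. So $r(C_i)=w_i$ for every $i$, and all other clusters are singletons. The ball $B(a_i,w_i)$ consists of group $i$ and $S(i,a_i)$. The number of clusters therefore equals $k$ exactly when the sets $S(i,a_i)$ are disjoint and each $C_i$ is the whole ball. Disjointness says that $(a_1,\dots,a_q)$ is a clique. Conversely, every clique in $A_1\times\dots\times A_q$ gives such a clustering.

If isolation succeeds, one clustering costs $2^q-1$ and all others cost at least $2^q$. Since $(1+2^{-q})(2^q-1)<2^q$, the instance is $(1+2^{-q})$-stable. Run $O((8\Lambda)^q)$ trials, stop the MSR algorithm after time $\tau(n)$ in each, and accept if it ever returns a clustering of cost below $2^q$. □

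We leave open the exact threshold for Euclidean MSD, which lies between $\sqrt{6/5}$ and $(1+\sqrt3)/2$, and the derandomization of Theorem III.2.

## Appendix

In this appendix, we prove Theorem III.2. Fix a light partition $\mathcal O$, whose members we call clusters. It is used only in the analysis.

A *cell* is a pair $(X,D)$ with $X\subseteq P$, $D>0$ and $\rho(X)\le D$. We allow $X=\emptyset$, call $D$ the *scale*, and write $L=D/32$. The *split* with center $c\in P$ and offset $t\in[0,L]$ produces an inner and an outer cell,
$$\big(X\cap B(c,L+t),\,D/8\big)\quad\text{and}\quad\big(X\setminus B(c,L+t),\,D\big).$$
It *cuts* a cluster $C\subseteq X$ if $C$ meets both. For fixed $c$, the offsets that cut $C$ form an interval of length at most $\rho(C)$.

The *loss* $\ell(t)$ of the split is the total diameter of the clusters $C\subseteq X$ that meet $B(c,L+t)$. By lightness,
$$\sum_{C\subseteq X}\rho(C)\le2D=64L.\tag{1}$$
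A cluster counted in the loss is not contained in the outer cell. So if each split in a sequence is applied to the outer cell of the previous one, their losses sum to at most $64L$.

Let $K=8^{11}$. A cluster $C\subseteq X$ is *protected* if some cluster $C'$ crossing $X$ has $\rho(C),\rho(C'),\mathrm{dist}(C,C')\le D/K$. A split is *free* if it cuts nothing. It is *paid* if its loss is at least $L/4$ and it cuts at most 512 clusters, none of them protected. It is *safe* if it is free or paid. A cell is *reachable* if it arises from $(P,\rho(P))$ by safe splits.

**Lemma A.1** (Few crossings). *If $(Y,D)$ is reachable, then at most $m=2^{21}$ clusters of diameter at most $D$ cross $Y$.*

*Proof.* Each such cluster is cut by exactly one split on the safe path to $(Y,D)$. By the bound on losses, this path has at most 256 paid splits at each scale. So the eleven scales $D,8D,\dots,8^{10}D$ account for at most $11\cdot2^{17}$ clusters.

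Suppose one of our clusters, $C$, is cut in a cell $(X,D')$ with $D'\ge KD$, and another, $C'$, was cut earlier. Then $C'$ crosses $X$. Both meet $Y$, so their diameters and their distance are at most $D\le D'/K$. Thus $C$ is protected, contradicting safety. The scales of at least $KD$ therefore contribute through a single split, and $11\cdot2^{17}+512<m$. □

**Lemma A.2** (Many safe offsets). *For a reachable cell and any center, either the free offsets or the paid offsets have measure at least $L/4$.*

*Proof.* Let $u(t)$ be the measure of the non-free offsets in $[0,t]$. A cluster cut at an offset of at most $t$ is counted in $\ell(t)$, so
$$u(t)\le\ell(t).\tag{2}$$
If the free offsets have measure below $L/4$, then every $t\in[L/2,L]$ has $\ell(t)\ge L/4$. By (1), the offsets that cut more than 512 clusters have measure at most $L/8$.

The clusters protected by a given $C'$ have a union of diameter at most $5D/K$. By lightness and Lemma A.1, all protected clusters together have total diameter at most $10mD/K<L/8$. This also bounds the measure of the offsets that cut one of them. The remaining offsets in $[L/2,L]$ are paid and have measure at least $L/4$. □

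**Lemma A.3** (Safe sequences). *Fix a reachable cell and centers $c_1,\dots,c_h$, and let $\lambda=4\ln(3h)$. Split at these centers in order, always continuing in the outer cell. Use independent offsets with density proportional to $e^{-\lambda t/L}$ on $[0,L]$. Then all $h$ splits are safe with probability at least $\frac23(3h)^{-1024}$.*

*Proof.* For one split of a reachable cell, let $\xi=e^{4\lambda\ell(t)/L}$ if the split is safe, and $\xi=0$ otherwise. The density of $t$ is at least $(\lambda/L)e^{-\lambda t/L}$.

Suppose the free offsets have measure $F\ge L/4$. The free measure below $t$ is $t-u(t)$, so (2) gives
$$\mathbb E\,\xi\ge\int_{\text{free}}\frac\lambda Le^{-\lambda(t-u(t))/L}\,dt=1-e^{-\lambda F/L}\ge1-\frac1{3h}.$$
Otherwise the paid offsets have measure at least $L/4$, and $\mathbb E\,\xi\ge\frac L4\cdot\frac\lambda Le^{-\lambda}\cdot e^{\lambda}\ge1$.

Safe splits lead to reachable cells, so successive conditioning gives $\mathbb E\prod_i\xi_i\ge(1-\frac1{3h})^h\ge\frac23$. The product vanishes unless all splits are safe. It is at most $e^{256\lambda}=(3h)^{1024}$, because the losses sum to at most $64L$. □

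Let $\mu_s(X)=\max_{x\in X}|X\cap B(x,s)|$. The family $\mathcal R$ consists of the sets recorded by Regions$(P,\rho(P))$.

**Algorithm 2: Regions$(X,D)$, for $|X|\ge2$**

Set $N=|X|/\mu_{D/64}(X)$, and form *offspring* cells as follows.

*Case 1: $N\ge2$.*

1. Call $x\in X$ dense if $|X\cap B(x,D/64)|\ge|X|/N^2$. Take a maximal set $c_1,\dots,c_h$ of dense points at pairwise distances above $L$.
2. Perform the sequence of Lemma A.3 independently $3(3h)^{1024}$ times. Each repetition is a *run*. Its offspring are its $h$ inner cells and its last outer cell.

*Case 2: $N<2$.*

1. Write $D_j=D/8^j$ and $L_j=D_j/32$. Let $J\ge1$ be least with $\mu_{D_J/64}(X)\le|X|/2$. Take $c\in X$ with $|X\cap B(c,D_{J-1}/64)|>|X|/2$.
2. For $0\le j\le J$, let $U_j=\{x\in X:L_j<d(c,x)\le2L_{j-1}\}$, omitting the upper bound for $j=0$ and the lower bound for $j=J$.
3. For $j<J$, put $a_j=|U_j|+|U_{j+1}|$, and draw a list of $\lceil64|X|/a_j\rceil$ independent uniform offsets in $[0,L_j]$. If $a_j=0$, use the single offset 0.
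4. A *run* selects one offset $t_j$ from each list and splits repeatedly at $c$, continuing in the inner cell. Thus $X_0=X$ and $X_{j+1}=X\cap B(c,L_j+t_j)$. Its offspring are the cells $(Y_j,D_j)$, where $Y_j=X_j\setminus X_{j+1}$ for $j<J$ and $Y_J=X_J$. These sets depend only on $t_{j-1}$ and $t_j$, so we form all their versions without enumerating runs.

In both cases, record $X$ and every set formed by a split. For each offspring $(Y,D')$ with $|Y|\ge2$, call Regions$(Y,D')$ independently $\lceil4|X|/|Y|\rceil$ times.

The offspring of any one run partition $X$. In Case 2 we have $Y_j\subseteq U_j$, and no point lies in more than two of the sets $U_j$. Hence
$$\sum_j|U_j|\le2|X|,\qquad\sum_ja_j\le4|X|.\tag{3}$$

**Lemma A.4** (Running time). *Algorithm 2 makes $n^{O(1)}$ calls, whatever its random choices.*

*Proof.* Define the potential
$$\Phi(X,D)=|X|\,\mu_{D/8}(X)\,\mu_{D/64}(X)\in[1,n^3].$$
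For a nonempty offspring $(Y,D')$, let $\theta=\Phi(Y,D')/\Phi(X,D)$. Monotonicity of $\mu$ gives $\theta\le|Y|/|X|$. So the offspring is called at most $5/\theta$ times. Set $b=4000$. We show that the sum of $\theta^b$ over the calls made directly by one call is at most $1/2$.

In Case 1, the balls $B(c_i,D/64)$ are disjoint, so $1\le h\le N^2$. An inner cell has diameter at most $D/8$, so its potential is at most $\mu_{D/8}(X)\,\mu_{D/64}(X)^2=\Phi(X,D)/N$. The last outer set $Y$ has no dense point, so $\mu_{D/64}(Y)<\mu_{D/64}(X)/N$. Thus $\theta\le1/N$ for every offspring, and the sum is at most
$$3(3N^2)^{1024}(N^2+1)\cdot5N^{1-b}\le\tfrac12.$$

In Case 2, $X_J$ contains more than half of $X$, so $\theta\le1/2$ for $Y_j$ with $j<J$. For $Y_J$, the three factors of the potential are at most $\mu_{D/8}(X)$, $\mu_{D/64}(X)$ and $|X|/2$, so again $\theta\le1/2$. When $U_j\ne\emptyset$, there are at most $(66|X|/|U_j|)^2$ versions of $Y_j$, each with $\theta\le|U_j|/|X|$. By (3), the sum is at most
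$$\sum_{j:\,U_j\neq\emptyset}\Big(\frac{66|X|}{|U_j|}\Big)^2\cdot5\Big(\frac{|U_j|}{|X|}\Big)^32^{4-b}\le10\cdot66^2\cdot2^{4-b}\le\tfrac12.$$

The sum of $\Phi^b$ over all calls is therefore at most $2n^{3b}$, and each call contributes at least 1. □

*Proof of Theorem III.2.* Each call takes polynomial time, since $N\le n$ and $J$ is logarithmic in the aspect ratio. Lemma A.4 then gives the time bound.

Say that a call on a reachable cell *succeeds* if it and its descendants record a tree of safe splits, rooted at that cell, whose leaves have at most one point. We show by induction on $\Phi$ that this has probability at least $1/2$.

First, with probability at least $3/4$, some run consists of safe splits. In Case 1, Lemma A.3 bounds the failure probability by $e^{-2}$. In Case 2, select $t_0,t_1,\dots$ in order. If $a_j=0$, all offsets give the same split, which is safe by Lemma A.2. Otherwise, given safe earlier selections, a list of length $s\ge64|X|/a_j$ has no safe offset with probability at most
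$$(3/4)^s\le4/s\le a_j/(16|X|).$$
By (3), these probabilities sum to at most $1/4$.

Fix a safe run. Its offspring are reachable and have smaller potential. By induction, all the calls on an offspring $Y$ with $|Y|\ge2$ fail with probability at most $2^{-4|X|/|Y|}\le|Y|/(4|X|)$. The offspring partition $X$, so these probabilities also sum to at most $1/4$. This completes the induction.

If the root call succeeds, delete the empty sets from its tree and contract repeated sets. The result is a hierarchy in $\mathcal R$. Each of its sets $Y$ belongs to a reachable cell of scale at least $\rho(Y)$, so Lemma A.1 gives the required bound. □

Continuous offsets are only a convenience. A split depends only on the position of its radius among the $n$ distances from its center. Each draw can therefore be simulated with random bits to inverse-polynomial error, which changes the success probability by an arbitrarily small constant.

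## References

[1] Y. Bilu and N. Linial, "Are stable instances easy?" *Combinatorics, Probability and Computing*, vol. 21, no. 5, 2012.

[2] X. Gao and L. Reyzin, "Non-center-based clustering under Bilu-Linial stability."

[3] S. Ravichandran and L. Reyzin, "Exact sum-of-radii clustering under any constant stability," arXiv:2611.03547, 2026.

[4] P. Awasthi, A. Blum, and O. Sheffet, "Center-based clustering under perturbation stability," *Information Processing Letters*, vol. 112, 2012.

[5] H. Angelidakis, K. Makarychev, and Y. Makarychev, "Algorithms for stable and perturbation-resilient problems," in *STOC*, 2017.

[6] M.-F. Balcan, N. Haghtalab, and C. White, "k-center clustering under perturbation resilience," *ACM Transactions on Algorithms*, vol. 16, no. 2, 2020.

[7] Z. Friggstad, K. Khodamoradi, and M. R. Salavatipour, "Exact algorithms and lower bounds for stable instances of Euclidean k-means," in *SODA*, 2019.

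[8] S. R. Doddi, M. V. Marathe, S. S. Ravi, D. S. Taylor, and P. Widmayer, "Approximation algorithms for clustering to minimize the sum of diameters," in *SWAT*, 2000.

[9] M. Gibson, G. Kanade, E. Krohn, I. A. Pirwani, and K. Varadarajan, "On metric clustering to minimize the sum of radii," *Algorithmica*, vol. 57, 2010.

[10] S. Banerjee, Y. Bartal, L.-A. Gottlieb, and A. Hovav, "Novel properties of hierarchical probabilistic partitions and their algorithmic applications," in *FOCS*, 2024.

[11] F. Grandoni, A. Gupta, and J. Yadav, "A PTAS for the minimum sum of radii problem," arXiv:2612.20647, 2026.

[12] "Minimum sum of radii with outliers: A deterministic PTAS in $n^{O(\log(1/\varepsilon))}$ time," arXiv:2612.42237.

[13] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," in *FOCS*, 1996.

[14] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," in *STOC*, 2003.

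[15] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *Journal of the European Mathematical Society*, vol. 9, 2007.

[16] B. Behsaz and M. R. Salavatipour, "On minimum sum of radii and diameters clustering," *Algorithmica*, vol. 73, 2015.

[17] B. N. Clark, C. J. Colbourn, and D. S. Johnson, "Unit disk graphs," *Discrete Mathematics*, vol. 86, 1990.

[18] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," in *STOC*, 1985.

[19] A. Gadekar, "On the parameterized approximability of (mergeable) sum of radii clustering," arXiv:2605.06398, 2026.
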